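\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Dt}{\tilde{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}

\title{Sets Clustering by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{sets clustering} we are given $n$ sets of $m$ points each, and every set pays a loss that depends on its smallest distance to $k$ centers. An \emph{$\eps$-coreset} is a weighted subfamily whose total loss is correct up to a factor of $1\pm\eps$, wherever the centers are placed. Jubran, Tukan, Maalouf and Feldman (2020) showed that in dimension $d$ a coreset of $O((md\log n/\eps)^2k^{m+4})$ sets can be computed in $O(n\log(n)k^m)$ time. We give a short and elementary proof of this theorem, with a smaller power of $k$ in the size. Its geometric part is one use of the pigeonhole principle, followed by the triangle inequality. Its probabilistic part is Bernstein's inequality and a union bound. It needs no robust medians, set projections or sensitivity sampling theorem.
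\end{abstract}

\section{Introduction}\label{sec:intro}
Center-based clustering usually treats a record as one point $p$, and charges it according to its distance to the nearest member of a set $C$ of $k$ centers. Squared Euclidean distances give the $k$-means problem.

\paragraph{Sets clustering.} Suppose instead that a record is a set $P$ of $m$ points, any one of which may be served. For a family $\cP$ of $n$ such records, the \emph{sets-$k$-means} cost of $C$ is
\[
\sum_{P\in\cP}\ \min_{p\in P,\,c\in C}\|p-c\|^2 .
\]
This objective was introduced in~\cite{JTMF}, together with its versions for other metrics and other losses; see Section~\ref{sec:defs}.

\paragraph{Example.} A courier company installs $k$ parcel lockers. Each customer regularly visits $m$ places, and is content if there is a locker near one of them. Applications to facility location and to document clustering are described in~\cite{JTMF}.

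\subsection{Why is it Hard?}
Two nearby points are at about the same distance from every $C$, so one can stand in for the other. Two sets may even intersect and still have very different costs, since one of them may be served through a point that the other lacks. Which point serves a set depends on $C$, and a summary of the input must be chosen before $C$ is known.

\subsection{Sets Coresets}\label{sec:coresets}
Write $\Dt(P,C)$ for the loss of $P$. A subfamily $\cS\subseteq\cP$ with weights $v:\cS\to[0,\infty)$ is an \emph{$\eps$-coreset} if every set $C$ of $k$ centers satisfies
\[
\Big|\sum_{P\in\cS}v(P)\Dt(P,C)-\sum_{P\in\cP}\Dt(P,C)\Big|\le\eps\sum_{P\in\cP}\Dt(P,C).
\]
Coresets for points ($m=1$) are well studied; see e.g.~\cite{Chen,FL,BCJ}. The main theorem of~\cite[Theorem~4.2]{JTMF} gives, for every $m$, an algorithm that outputs an $\eps$-coreset with probability at least $1-\delta$, and has
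\begin{equation}\label{eq:target}
\text{output size }\ O\!\left(\Big(\frac{md\log n}{\eps}\Big)^2k^{m+4}\right)
\qquad\text{and running time }\ O(n\log(n)k^m).
\end{equation}
These bounds treat $\delta$, the loss exponent and the time for one distance evaluation as constants. They also absorb a factor exponential in $m$: the proof has $(bk)^m$, for a constant $b\ge4$, in place of $k^m$. The parameter $d$ enters only through the bound $d'\in O(md^2k^2)$ on a combinatorial dimension $d'$; see Definition~\ref{def:ranges}. A coreset of size $O(\log^2n)$ was later obtained also for sets of lines~\cite{LSF}.

The proof in~\cite{JTMF} projects the sets onto $m$ robust medians, one at a time, and follows a ratio of costs through these projections by induction and a case analysis. This step takes more than forty numbered formulas. The medians are computed using a theorem of Feldman and Langberg~\cite{FL}, and the coreset is then supplied by the sensitivity sampling theorem of Braverman, Feldman and Lang~\cite{BFL}. We know of no earlier simplification, and so we ask: \textbf{can \eqref{eq:target} be proved by counting alone?}

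\subsection{Main Contributions}
The answer is positive. We give

\textbf{(i):} A one-paragraph argument that replaces the analysis of projections; see Lemma~\ref{lem:layer}.

\textbf{(ii):} A direct derivation of the coreset from this lemma, in every metric space and for every loss allowed in~\cite{JTMF}; see Theorem~\ref{thm:main}. It implies~\eqref{eq:target}, with $k^{m+2}$ instead of $k^{m+4}$ and no hidden dependence on $m$ in the size; see Corollary~\ref{cor:main}.

\textbf{(iii):} A short proof of the key lemma of~\cite{JTMF} for their unmodified algorithm; see Section~\ref{sec:median}. This is included for comparison, since (i) and (ii) use a simplified algorithm.

\subsection{Novelty}
We keep the outline of the construction of~\cite{JTMF}: restrict $m$ times to the sets that meet a dense ball, remove the surviving layer, and repeat. Such nested restriction goes back to Feldman and Schulman~\cite{FS}, and peeling was used to bound sensitivities by Varadarajan and Xiao~\cite{VX}. Our contribution is the analysis.

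\paragraph{One round suffices.} Fix the centers and a distance threshold. Instead of following costs through all $m$ rounds, we look only at the first round that uses a point close to the centers. The ball of that round must be small, and it meets every set of the layer. The pigeonhole step is a metric analogue of the one in the flower lemma of H\aa stad, Jukna and Pudl\'ak~\cite{HJP}, which Fafianie and Kratsch~\cite{FK} applied to hitting set.

\paragraph{Counts instead of sensitivities.} The conclusion is that if one set of a layer is far from the centers, then many input sets are almost as far. This statement does not mention the loss, and it is just what is needed to pay for the error of a uniform sample from the layer. Sampling uniformly from each part of a partition follows Chen~\cite{Chen}. Passing from counts at all thresholds to costs is also a known technique; see e.g.~\cite{FL,BCJ,HJLW}.

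\section{Definitions}\label{sec:defs}
Let $(\cX,D)$ be a metric space, and let $\cX_k$ be the family of its subsets of size $k$. For finite non-empty $P,C\subseteq\cX$ put $D(P,C)=\min_{p\in P,c\in C}D(p,c)$, and identify a point with its singleton. An \emph{$(n,m)$-set} is a family of $n$ subsets of $\cX$, each of size $m$.

\begin{definition}[Loss function]\label{def:loss}
Let $r>0$, and let $\ell:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\ell(zx)\le z^r\ell(x)$ for all $z\ge1$ and $x\ge0$. The \emph{loss} of $P$ with respect to $C$ is $\Dt(P,C)=\ell(D(P,C))$.
\end{definition}

This includes all the losses of~\cite[Definition~2.1]{JTMF}, such as powers of the distance and the Huber M-estimator. The complexity of the space is measured as follows.

\begin{definition}[Ranges]\label{def:ranges}
A \emph{range} of an $(n,m)$-set $\cP$ is a subfamily of the form $\{P\in\cP\mid\Dt(P,C)>t\}$, where $C\in\cX_k$ and $t\ge0$.
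\end{definition}

The dimension $d'$ of~\cite[Appendix~A]{JTMF} is defined so that there are at most $n^{d'}$ ranges. Appendix~\ref{app:ranges} recalls the standard way of counting them.

\paragraph{Notation.} Throughout, $\gamma=1/(4m)$ and ties are broken arbitrarily. Our algorithm \emph{marks} points of the input sets. A point that belongs to several sets is regarded as a separate copy in each.

\begin{definition}[Radius and good point]\label{def:good}
Consider $N$ sets, each with at least one unmarked point, and let $N'=\lceil(1-2\gamma)N/k\rceil$. The \emph{radius} $\rad(q)$ of an unmarked point $q$ is the smallest radius of a closed ball around $q$ that contains unmarked points of at least $N'$ of the sets. The point $q$ is \emph{good} if fewer than $\gamma N$ unmarked points of these sets have a strictly smaller radius.
\end{definition}

\section{Counting Based Coreset}
We will estimate the size of every range by sampling. The only tool is Bernstein's inequality~\cite[Chapter~2]{BLM}: if $Y$ is a sum of independent random variables with values in $[0,a]$, then $\Pr[|Y-\E Y|>u]\le2\exp\big(-u^2/(2\Var Y+2au/3)\big)$ for $u>0$. Since $\Var Y\le a\,\E Y$, it has the following consequence.

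\begin{lemma}\label{lem:tail}
For such a sum $Y$, every positive $\mu\ge\E Y$ and every $\eta\in(0,1]$,
\[
\Pr\big[\,|Y-\E Y|>\eta\mu\,\big]\le2\exp\big(-\eta^2\mu/(3a)\big).
\]
\end{lemma}

\section{Coreset for Sets Clustering}
We now describe the construction and state its guarantees. They are proved in full in Appendix~\ref{app:proofs}.

\subsection{Algorithms}

\paragraph{Overview and intuition behind Algorithm~\ref{alg:layer}.} If $k$ small balls meet almost all the sets, then one of them meets about a $1/k$ fraction. Each round looks for such a ball by trying random centers, and keeps sets that meet it. It marks one point of each kept set inside the ball, so that later rounds must use the other points. After $m$ rounds, every point of every surviving set is marked.

\begin{algorithm}[ht]
\caption{$\textsc{Layer}(\cQ,k,\tau)$}\label{alg:layer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A non-empty family $\cQ$ of sets of size $m$, and integers $k,\tau\ge1$.
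\STATE \textbf{Output:} A subfamily of $\cQ$, called a \emph{layer}; see Lemma~\ref{lem:layer}.
\STATE $\cQ^0:=\cQ$, with all points unmarked
\FOR{$i:=1$ \textbf{to} $m$}
\STATE $N:=|\cQ^{i-1}|$ and $N':=\lceil(1-2\gamma)N/k\rceil$
\STATE Draw $\tau$ unmarked points of the sets in $\cQ^{i-1}$, uniformly and independently
\STATE $b:=$ a drawn point of smallest radius with respect to $\cQ^{i-1}$ \COMMENT{the \emph{pivot}; see Definition~\ref{def:good}}
\STATE $\cQ^i:=$ the $N'$ sets of $\cQ^{i-1}$ whose unmarked parts are nearest to $b$
\STATE In each set of $\cQ^i$, mark the unmarked point nearest to $b$ \COMMENT{it is within $\rad(b)$ of $b$}
\ENDFOR
\STATE \textbf{Return} $\cQ^m$
\end{algorithmic}
\end{algorithm}

\paragraph{Overview and intuition behind Algorithm~\ref{alg:coreset}.} We split the input into layers and draw the same number of sets from each. A draw from a large layer receives a large weight. This is harmless because, whenever such a set is far from the centers, a proportionally large number of input sets are far as well.

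\begin{algorithm}[ht]
\caption{$\textsc{Layered-Sample}(\cP,k,\eps,\delta,\Lambda)$}\label{alg:coreset}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An $(n,m)$-set $\cP$ with at most $\Lambda$ ranges, an integer $k\ge1$, and $\eps,\delta\in(0,1)$.
\STATE \textbf{Output:} A weighted subfamily $(\cS,v)$; see Theorem~\ref{thm:main}.
\STATE $\tau:=\lceil4m^2\ln(2nm/\delta)\rceil$ and $\sigma:=\lceil12\cdot25^r m\,\eps^{-2}\ln(4\Lambda/\delta)\rceil$
\STATE \textbf{if} $\sigma\ge n$ \textbf{then return} $\cP$ with unit weights
\STATE $\cQ:=\cP$, and $v(P):=0$ for every $P\in\cP$
\WHILE{$\cQ\neq\emptyset$}
\STATE $\cL:=\textsc{Layer}(\cQ,k,\tau)$ and $\cQ:=\cQ\setminus\cL$
\STATE Repeat $\sigma$ times independently: draw $P\in\cL$ uniformly and add $|\cL|/\sigma$ to $v(P)$
\ENDWHILE
\STATE \textbf{Return} $\cS:=\{P\in\cP\mid v(P)>0\}$ and $v$
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorems}
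All the geometry of the proof is contained in the next lemma.

\begin{lemma}\label{lem:layer}
Let $\cL$ be the output of $\textsc{Layer}(\cQ,k,\tau)$, and suppose that the pivot of every round is good. Then for every $P\in\cL$ and $C\in\cX_k$, more than $\gamma|\cL|$ sets $Q\in\cQ$ satisfy $D(Q,C)\ge D(P,C)/5$.
\end{lemma}

Together with Lemma~\ref{lem:tail}, it yields the coreset.

\begin{theorem}\label{thm:main}
Let $\cP$ be an $(n,m)$-set in a metric space, $n\ge2$, $k\ge1$ and $\eps,\delta\in(0,1)$. Let $\Dt$ be as in Definition~\ref{def:loss}, suppose that $\cP$ has at most $\Lambda$ ranges, and let $(\cS,v)$ be the output of Algorithm~\ref{alg:coreset}. Then, with absolute implied constants,
\begin{enumerate}
\item[(i)] $|\cS|\in O\big(25^r\,m\,k^m\eps^{-2}\log(n)\log(2\Lambda/\delta)\big)$.
\item[(ii)] $(\cS,v)$ is an $\eps$-coreset with probability at least $1-\delta$.
\item[(iii)] The algorithm performs $O\big(m^4k^m\,n\log(nm/\delta)\big)$ distance evaluations and other operations.
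\end{enumerate}
\end{theorem}

Substituting $\Lambda=n^{d'}$ gives the theorem of~\cite{JTMF}.

\begin{corollary}\label{cor:main}
Fix $r$ and $\delta$, and suppose that $\cP$ has at most $n^{d'}$ ranges, where $d'\in O(md^2k^2)$. Then, with probability at least $1-\delta$, we obtain an $\eps$-coreset of size
\[
O\!\left(\Big(\frac{md\log n}{\eps}\Big)^2k^{m+2}\right).
\]
The running time is $O(n\log(n)k^m)$, up to the cost of a distance evaluation and a factor polynomial in~$m$.
\end{corollary}

The hypothesis is the dimension bound on which~\cite{JTMF} relies. Appendix~\ref{app:ranges} verifies it for Euclidean $\R^d$ and, as in~\cite{JTMF}, for every metric on $\R^d$ whose distances can be compared to a threshold in $O(d)$ arithmetic operations.

\section{Robust Median}\label{sec:median}
This section is not needed for Theorem~\ref{thm:main}. It shows that our argument does not depend on the way we choose pivots.

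In our terminology, Algorithm~1 of~\cite{JTMF} also runs $m$ rounds. In a round with $N$ sets, put $y=(1-\theta)N/(2k)$, where $\theta\in(0,1/2)$ is a constant. The pivot $b$ is a \emph{robust median}: the sum of the $\lceil y\rceil$ smallest losses of the unmarked parts with respect to $b$ is at most twice the sum of their $\lceil N/(2k)\rceil$ smallest losses with respect to any point of $\cX$. The round keeps the $\lceil y/2\rceil$ sets with the smallest such losses, and marks in each an unmarked point of smallest loss with respect to $b$.

\begin{lemma}\label{lem:median}
Let $\cL$ be the output of this procedure on $\cQ$. For every $P\in\cL$ and $C\in\cX_k$,
\[
\Dt(P,C)\le\frac{16\cdot3^r}{|\cL|}\sum_{Q\in\cQ}\Dt(Q,C).
\]
\end{lemma}

This is~\cite[Lemma~4.1]{JTMF}, with a constant that is independent of $m$ rather than exponential in it.

\section{Conclusions and Open Problems}
The coreset theorem for sets clustering follows from one counting property of a layer, and this property is decided in a single round of the construction. One of our two factors of $\log n$ comes from a plain union bound over the ranges. Can it be removed by an equally elementary argument? We also ask whether a single round suffices for the analysis of sets of lines~\cite{LSF}.

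\begin{thebibliography}{99}
\small
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCJ} V.~Braverman, V.~Cohen-Addad, S.~H.-C. Jiang, R.~Krauthgamer, C.~Schwiegelshohn, M.~B. Toftrup and X.~Wu. The power of uniform sampling for coresets. In \emph{FOCS}, 2022. arXiv:2209.01901.
\bibitem{BFL} V.~Braverman, D.~Feldman and H.~Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016. Later versions with A.~Statman and S.~Zhou.
\bibitem{Chen} K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. \emph{SIAM Journal on Computing}, 39(3), 2009.
\bibitem{Dudley} R.~M. Dudley. Balls in $\R^k$ do not cut all subsets of $k+2$ points. \emph{Advances in Mathematics}, 31(3), 1979.
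\bibitem{FK} S.~Fafianie and S.~Kratsch. A shortcut to (sun)flowers: Kernels in logarithmic space or linear time. In \emph{MFCS}, 2015. arXiv:1504.08235.
\bibitem{FL} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011. arXiv:1106.1379.
\bibitem{FS} D.~Feldman and L.~J. Schulman. Data reduction for weighted and outlier-resistant clustering. In \emph{SODA}, 2012.
\bibitem{HJP} J.~H\aa stad, S.~Jukna and P.~Pudl\'ak. Top-down lower bounds for depth-three circuits. \emph{Computational Complexity}, 5, 1995.
\bibitem{HJLW} L.~Huang, S.~H.-C. Jiang, J.~Lou and X.~Wu. Near-optimal coresets for robust clustering. In \emph{ICLR}, 2023. arXiv:2210.10394.
\bibitem{JTMF} I.~Jubran, M.~Tukan, A.~Maalouf and D.~Feldman. Sets clustering. In \emph{ICML}, PMLR 119:4994--5005, 2020. Numbering refers to arXiv:2003.04135.
\bibitem{LSF} S.~Lotan, E.~E. Sanches Shayda and D.~Feldman. Coreset for line-sets clustering. In \emph{NeurIPS}, 2022.
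\bibitem{VX} K.~Varadarajan and X.~Xiao. A near-linear algorithm for projective clustering integer points. In \emph{SODA}, 2012.
\end{thebibliography}

\appendix

\section{The Combinatorial Complexity of the Ranges}\label{app:ranges}
The Sauer--Shelah lemma~\cite[Chapter~3]{AB} states that a set system of VC-dimension $\Delta$ cuts out at most $(u+1)^\Delta$ subsets from any $u$ points.

\begin{lemma}\label{lem:ranges}
If the closed balls of $(\cX,D)$ have VC-dimension at most $\Delta$, then an $(n,m)$-set has at most $1+(nm+1)^{k\Delta}$ ranges.
\end{lemma}
\begin{proof}
Since $\ell$ is non-decreasing, the complement of a range is either empty or equal to $\{P\mid D(P,C)\le R\}$ for some $C\in\cX_k$ and $R\ge0$. In the second case it is determined by the subsets that $k$ balls cut out from the at most $nm$ input points.
\end{proof}

Euclidean balls in $\R^d$ have $\Delta=d+1$~\cite{Dudley}. More generally, a class with $u$ real parameters, in which membership is decided by $w$ arithmetic operations and comparisons, has VC-dimension $O(uw)$~\cite[Theorem~8.4]{AB}. Thus $\Delta\in O(d^2)$ for every metric on $\R^d$ in which ``$D(p,c)\le R$'' is decided by $O(d)$ such operations. As $nm+1\le n^{2m}$ for $n\ge2$, there are then $n^{O(md^2k)}$ ranges, as required in Corollary~\ref{cor:main}.

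\section{Main Theorems with Full Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:layer}}
\begin{proof}
Put $R=D(P,C)/5$, and call a point $x$ \emph{covered} if $D(x,C)<R$. Suppose, for a contradiction, that at most $\gamma|\cL|$ sets of $\cQ$ have no covered point. Then some set of $\cL$ has a covered point, and all the points of that set are eventually marked. We may therefore consider the \emph{first} round that marks a covered point $x$, in any set. Let $N$, $N'$ and $b$ be as in this round. When it begins, no covered point is marked, and at least $N-\gamma|\cL|\ge(1-\gamma)N$ of its $N$ sets have a covered point. Choose one covered point from each of these sets, and split the chosen points into $k$ groups according to their nearest center in $C$. A group with fewer than $N'$ points has fewer than $(1-2\gamma)N/k$ points. Hence at least
\[
(1-\gamma)N-(1-2\gamma)N=\gamma N
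\]
chosen points lie in groups of size at least $N'$. Each of them has radius less than $2R$, because the points of a group are unmarked, come from different sets, and are less than $2R$ apart. Since $b$ is good, $\rad(b)<2R$. The round marks $x$, and it also marks a point $p\in P$, as $P$ survives every round. Both are within $\rad(b)$ of $b$, so
\[
5R=D(P,C)\le D(p,b)+D(b,x)+D(x,C)<2R+2R+R,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\sigma\ge n$, the input is returned and all three claims hold. Assume that $\sigma<n$. Since $(1-2\gamma)^m\ge1-2\gamma m=1/2$, every call to \textsc{Layer} satisfies
\begin{equation}\label{eq:size}
|\cL|\ge\Big(\frac{1-2\gamma}{k}\Big)^m|\cQ|\ge\frac{|\cQ|}{2k^m}.
\end{equation}

\textbf{(i):} Let $J$ be the number of layers. By~\eqref{eq:size} we have $1\le n\big(1-\frac1{2k^m}\big)^{J-1}$, so $J\le1+2k^m\ln n$. The claim follows from $|\cS|\le J\sigma$.

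\medskip
\textbf{(ii):} A round with $N$ sets has at most $mN$ unmarked points, and the $\lceil\gamma N\rceil$ of smallest radius are good. If one of them is drawn, the pivot is good. Whatever happened before, the pivot thus fails to be good with probability at most $(1-\gamma/m)^\tau\le\delta/(2nm)$. There are at most $nm$ rounds, so with probability at least $1-\delta/2$ all pivots are good. Fix such an outcome of the calls to \textsc{Layer}. The draws that define $v$ remain independent and uniform.

Put $\eta=\eps/5^r$. For a non-empty range $\cF$, let $M(\cF)$ be the size of the largest layer that intersects $\cF$. The weight $v(\cF)=\sum_{P\in\cF}v(P)$ has expectation $|\cF|$, and it is a sum of independent variables in $[0,M(\cF)/\sigma]$, one for each draw. By Lemma~\ref{lem:tail}, the inequality
\begin{equation}\label{eq:count}
\big|v(\cF)-|\cF|\big|\le\eta\max\{|\cF|,\ \gamma M(\cF)\}
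\end{equation}
fails with probability at most $2e^{-\eta^2\gamma\sigma/3}\le\delta/(2\Lambda)$. So, with total probability at least $1-\delta$, all pivots are good and~\eqref{eq:count} holds for all non-empty ranges. Assume that this happens.

Let $C\in\cX_k$, and for $t\ge0$ define
\[
\cF_t=\{P\in\cP\mid\ell(D(P,C))>t\}\ \subseteq\ \cG_t=\{P\in\cP\mid\ell(5D(P,C))>t\}.
\]
If $\cF_t\ne\emptyset$, apply Lemma~\ref{lem:layer} to a set $P\in\cF_t$ from a layer of size $M(\cF_t)$. It gives more than $\gamma M(\cF_t)$ sets $Q$ with $5D(Q,C)\ge D(P,C)$, and all of them belong to $\cG_t$. Hence~\eqref{eq:count} yields $\big|v(\cF_t)-|\cF_t|\big|\le\eta|\cG_t|$, which is also true if $\cF_t=\emptyset$. Every $a\ge0$ equals $\int_0^\infty\mathbf{1}[a>t]\,dt$, so
\begin{align*}
\Big|\sum_{P\in\cS}v(P)\Dt(P,C)-\sum_{P\in\cP}\Dt(P,C)\Big|
&=\Big|\int_0^\infty\big(v(\cF_t)-|\cF_t|\big)\,dt\Big|
\le\eta\int_0^\infty|\cG_t|\,dt\\
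&=\eta\sum_{P\in\cP}\ell(5D(P,C))
\le\eps\sum_{P\in\cP}\Dt(P,C),
\end{align*}
where the last step is by Definition~\ref{def:loss} and the choice of $\eta$.

\medskip
\textbf{(iii):} The radius of one point is found by at most $m|\cQ|$ distance evaluations and a linear-time selection. A call to \textsc{Layer} computes $\tau m$ radii, so it takes $O(\tau m^2|\cQ|)$ operations, which is $O(\tau m^2k^m|\cL|)$ by~\eqref{eq:size}. The layers partition $\cP$, so all the calls together take $O(\tau m^2k^mn)=O(m^4k^mn\log(nm/\delta))$ operations. This also bounds the $J\sigma\le Jn$ draws.
\end{proof}

\section{Robust Median}

\subsection{Proof of Lemma~\ref{lem:median}}
\begin{proof}
Put $t=\frac{2}{|\cL|}\sum_{Q\in\cQ}\Dt(Q,C)$, and now call $x$ \emph{covered} if $\Dt(x,C)\le t$. By Markov's inequality, at most $|\cL|/2$ sets of $\cQ$ have no covered point. As before, consider the first round that marks a covered point $x$, and let $p$ be the point that it marks in $P$. At least $N/2$ sets begin this round with an unmarked covered point. Therefore some center of $C$ gives loss at most $t$ to at least $\lceil N/(2k)\rceil$ unmarked parts. Since $\lceil N/(2k)\rceil\le2\lceil y\rceil$, the $\lceil y\rceil$ smallest losses with respect to the robust median $b$ sum to at most $4\lceil y\rceil t$. At least half of them are no smaller than the $\lceil y/2\rceil$-th smallest, which is thus at most $8t$. Hence each of $D(p,b)$, $D(b,x)$ and $D(x,C)$ is mapped by $\ell$ to at most $8t$. As $D(P,C)$ is at most three times the largest of these distances, $\Dt(P,C)\le3^r\cdot8t$.
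\end{proof}

\end{document}
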